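\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{ilemma}[definition]{Isolation lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\id}{\operatorname{id}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Graph}{\operatorname{Graph}}
\newcommand{\tm}{\times}
\newcommand{\ep}{\varepsilon}
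\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Newhouse Phenomenon for Control Sets\footnote{2020 \emph{Mathematics Subject Classification}. Primary: 93B03, 93C15, 37C20, 37C29}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Having finitely many control sets is not a generic property of control systems. Let $M$ be a compact manifold of dimension at least six, and let the control range be a convex body with a corner, such as an interval or a polytope. We construct a $\CC^2$-open set of control-affine systems on $M$ in which, for $2\leq r\leq\infty$, a $\CC^r$-generic system has infinitely many control sets with nonempty interior, lying in pairwise distinct chain control sets. The invariance entropies of these control sets accumulate at every point of an interval.
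\end{abstract}

{\small {\bf Keywords:} Control sets; Chain control sets; Invariance entropy; Control-affine systems; Genericity; Newhouse phenomenon; Blenders}

\section{Introduction}

The global controllability structure of a nonlinear system is encoded in its control sets and chain control sets (Colonius and Kliemann \cite{CKl}). Each control set carries a critical bit rate, its invariance entropy \cite{CKa,Ka2}, below which no controller can keep the state in the set. These objects are best understood under uniform hyperbolicity. Given local accessibility, a hyperbolic chain control set with nonempty interior is the closure of a control set (Colonius and Du \cite{CDu}). Under mild further assumptions, Da Silva and Kawan expressed its entropy through unstable determinants \cite{DK1} and proved that the entropy varies continuously with the system \cite{DK2}; see \cite{Ka3} for a survey. Such results describe one control set at a time. Whether a theory of this kind can give a finite description of a typical system, with a finite list of critical bit rates, depends on a more basic question: \emph{Does a generic system on a compact manifold have only finitely many control sets with nonempty interior?}

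There is evidence for a positive answer. On orientable surfaces, Davydov \cite{Da1,Da2} proved finiteness and structural stability for generic control systems. In any dimension, a locally accessible system on a compact manifold has only finitely many \emph{invariant} control sets \cite{CKl}, and Ara\'ujo \cite{Ara} proved a corresponding result for random maps. For this reason, the infinitely many sinks that Newhouse \cite{New} found in locally generic dynamical systems are not by themselves a counterexample: a control of fixed amplitude leads out of all but finitely many basins. To our knowledge, the question has been open in all dimensions above two. In this paper, we give a negative answer in every dimension $d\geq6$, for any number of inputs and every convex control range with a corner. This includes single inputs and box constraints. The proof is spread over three sections.

In Section \ref{sec_model}, we construct a model system. When the control sits at the corner, its return map has a horseshoe inside a strongly repelling hyperplane, together with a fold. Every other control pushes the state to one and the same side of the hyperplane, towards an absorbing region.

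In Section \ref{sec_sinks}, we show that every smooth system near the model can be perturbed to have an attracting periodic orbit of long period through the top of the fold. The main tool is a blender in the sense of Bonatti and D\'{\i}az \cite{BDi}, which we let act on tangent planes, following an idea of Barrientos and Raibekas \cite{BRa}. That degenerate tangencies create sinks although the unstable dimension is two is known from Tatjer \cite{Tat} and Gonchenko, Shilnikov and Turaev \cite{GST}.

Section \ref{sec_main} contains the main new ingredient, an isolation lemma. The control can push the state off these orbits, but a controlled chain then either keeps the itinerary of the orbit or is absorbed forever. This yields the main result, Theorem \ref{thm_main}. For $d\geq6$ and a control range with a corner, there are a $\CC^2$-open set $\NC$ of systems and a nondegenerate interval $I$ such that a $\CC^r$-generic system in $\NC$, $2\leq r\leq\infty$, has control sets $D_1,D_2,\ldots$ with nonempty interior, in pairwise distinct chain control sets, and
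\begin{equation*}
  \bigl\{\mbox{accumulation points of } (h_{\inv}(K_i,D_i))_{i\in\N}\bigr\} = I
\end{equation*}
for every choice of compact sets $K_i\subset D_i$ of positive volume.

\section{Preliminaries}

\subsection{Notation}

Throughout, $M$ is a compact connected Riemannian manifold of dimension $d$ without boundary, with volume $\vol$ and associated divergence $\dv$. The derivative of a map $G$ at $p$ is $(\rmd G)_p$. Spaces of vectors and matrices carry the maximum norm $|\cdot|$, and $\dist$ refers to this norm, while $\|\cdot\|$ is an operator norm or a $\CC^k$-norm. A property is \emph{generic} if it holds on a countable intersection of open and dense sets.

\subsection{Control-Affine Systems}

We fix $m\geq1$ and a compact convex set $U\subset\R^m$ with $0\in\inner U$, and write $\UC$ for the set of measurable functions $\R\rightarrow U$. For $2\leq r\leq\infty$, let $\XC^r$ be the Baire space of tuples $f=(f_0,\ldots,f_m)$ of $\CC^r$-vector fields on $M$. We identify $f$ with the system
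\begin{equation*}
  \dot{p}(t) = f_{u(t)}(p(t)),\quad u\in\UC,\qquad\mbox{where } f_u := f_0+\sum_{i=1}^m u_if_i.
\end{equation*}
Its trajectories are denoted by $\varphi_{t,u}(p)$, and $\OC^+(p)$ is the set of points reachable from $p$.

\begin{definition}
A point $u^*\in U$ is a \emph{corner} if there is a linear functional $\alpha$ on $\R^m$ with $\alpha(u-u^*)\geq|u-u^*|$ for all $u\in U$.
\end{definition}

For example, the vertices of a polytope are corners.

A \emph{control set} is a maximal set $D$ such that each $p\in D$ has a forward trajectory in $D$ and satisfies $D\subset\cl\OC^+(p)$. An \emph{$(\eta,\tau)$-chain} is a finite succession of trajectory pieces of duration at least $\tau$, each followed by a jump of size less than $\eta$. A \emph{chain control set} is a maximal set $E$ such that each of its points lies on a complete trajectory in $E$, and any two of its points are joined by $(\eta,\tau)$-chains for all $\eta,\tau>0$. Chain control sets are closed and pairwise disjoint. Reading chains backwards, one sees that $f$ and the time-reversed system $-f$ have the same chain control sets.

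For a compact subset $K$ of a control set $D$, let $r_{\inv}(\tau,K,D)$ be the least number of controls such that each point of $K$ is kept in $D$ during $[0,\tau]$ by one of them. The \emph{invariance entropy} is
\begin{equation*}
  h_{\inv}(K,D) := \limsup_{\tau\rightarrow\infty}\frac{1}{\tau}\log r_{\inv}(\tau,K,D).
\end{equation*}

Let $\gamma$ be a nonconstant periodic orbit of a vector field $f_{\bar u}$, $\bar u\in U$. We call $\gamma$ \emph{attracting} if its linearized Poincar\'e map has spectral radius less than one. We call it \emph{regular} if $\bar u\in\inner U$ and the linearized control system along $\gamma$ is controllable over one period. The latter means that the vectors $f_1,\ldots,f_m$ along $\gamma$, transported to a point $q\in\gamma$ by the flow of $f_{\bar u}$, span $T_qM$.

\begin{lemma}\label{lem_regular}
A regular periodic orbit meets the interior of a control set $D$, and $D$ is contained in a chain control set.
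\end{lemma}

\begin{proof}
Let $q$ be a point of the orbit. By regularity and the implicit function theorem, $q$ has an open neighborhood $N$ any two points of which are joined by a trajectory (cf.~\cite[Sec.~3.7]{Son}). Let $D_0\supset N$ be the set of points that can be reached from $q$ and steered to $q$. It is a union of periodic trajectories through $q$, hence contained in a control set $D$ and in a chain control set $E$. A point $p\in D$ can be steered into $N$, and so can all points near $p$. Since $p\in\cl\OC^+(q)$, we get $p\in\cl D_0\subset E$.
\end{proof}

We need the following case of an upper bound due to Kawan, which is also the starting point of \cite[Sec.~3]{DK1}.

\begin{theorem}{(\cite[Thm.~4.3]{Ka1}, \cite[Thm.~5.1]{Ka2})}\label{thm_kawan}
If a regular periodic orbit meets the interior of a control set $D$, then for every compact $K\subset D$ the entropy $h_{\inv}(K,D)$ is at most the sum of the positive Lyapunov exponents of the orbit, counted with multiplicities.
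\end{theorem}

\section{A Model System}\label{sec_model}

In this section, we define a diffeomorphism $F$ of $\R^n$, $n:=d-1$, and suspend it to a control system. From now on, $d\geq6$ and $u^*$ is a corner of $U$.

\subsection{A Horseshoe with a Fold}

We write points of $\R^n$ as $p=(w,z)$, where the \emph{height} $z$ is real and
\begin{equation*}
  w=(x,y)\in\R\tm\R^{n-2},\qquad y=(y_1,y_2,\bar y),\qquad \bar y=(y_3,\ldots,y_{n-2}).
\end{equation*}
The same letters denote the coordinate projections, and $e_x,e_{y_1},e_z$ are the corresponding unit vectors. For $a=0,\ldots,5$ consider the pairwise disjoint boxes
\begin{equation*}
  R_a := \{w\ :\ |x-a/10|\leq0.03,\ |y|\leq3\},\qquad Z_a := R_a\tm[-2,2].
\end{equation*}
The fold will lie in $Z_5$. We put $\xi:=x-1/2$ and $S:=\{w:\xi=y_1=y_2=0,\ |\bar y|\leq2\}$.

\begin{lemma}\label{lem_fold}
There are constants $\beta,c_1\in(0,1)$ and $0<r_1<r_0<10^{-3}$, and a diffeomorphism $\Phi$ of $\R^n$ with compact support in $\inner R_5\tm(-1,1)$, such that:
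\begin{enumerate}
\item[(i)] On the box $V:=\{p:\dist(p,S\tm\{0\})\leq2r_0\}$, the map $\Phi$ replaces $(y_1,z)$ by $(z,-y_1-\beta(\xi^2+z^2))$ and fixes the other coordinates.
\item[(ii)] If $\dist(w,S)\leq2r_1$ and $-1\leq z\leq-r_0$, then $\Phi(w,z)$ has height at most $-c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth function $\chi:\R^n\rightarrow[0,1]$ with compact support in $\inner R_5\tm(-1,1)$, equal to one near $S\tm\{0\}$, and invariant under rotations of the $(y_1,z)$-plane. Let $\Phi_1$ be the diffeomorphism acting on $(y_1,z)$ by
\begin{equation*}
 (y_1,z)\mapsto(y_1\cos\vartheta+z\sin\vartheta,\ z\cos\vartheta-y_1\sin\vartheta),\qquad \vartheta=\tfrac{\pi}{2}\chi(p).
\end{equation*}
Let $\Phi_2$ lower the height by $\beta\chi(p)(\xi^2+y_1^2)$, with $\beta$ so small that $\Phi_2$ is a diffeomorphism. Then $\Phi:=\Phi_2\circ\Phi_1$ satisfies (i) for small $r_0$. For $w\in S$ and $z<0$, the height of $\Phi(w,z)$ is $z\cos\vartheta-\beta\chi z^2\sin^2\vartheta<0$. Hence (ii) follows by compactness.
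\end{proof}

Next we fix the constants
\begin{equation}\label{eq_constants}
  c:=\frac{4}{r_1^2},\qquad B:=\max\left\{10^6,\frac{2}{c_1},\frac{8c}{\beta}\right\},\qquad \sigma:=(2B)^{-7}.
\end{equation}
Let $\Lambda:=\diag(0.9,0.8,0.01,\ldots,0.01)$ act on $y$. Put $\Lambda_0:=\sigma\Lambda$ and $y^0:=0$. For $a=1,\ldots,4$ put $\Lambda_a:=\Lambda$ and $y^a:=(\pm0.1,\pm0.2,a/10,0,\ldots,0)$, using each of the four pairs of signs once. Finally, let $y^5:=(0,0,1/2,0,\ldots,0)$. Define $g_a:R_a\rightarrow[-3,3]^{n-1}$ by
\begin{eqnarray*}
  g_a(x,y) &:=& \bigl(100(x-a/10),\ \Lambda_ay+y^a\bigr),\qquad a=0,\ldots,4,\\
  g_5(x,y) &:=& \bigl(0.01(y_1+y_2),\ 0.01(y_1,-\xi,\bar y)+y^5\bigr).
\end{eqnarray*}
These affine maps preserve orientation, and their images are separated by the coordinate $y_3$. By the disc theorem \cite[Ch.~8]{Hir}, they have a common extension to a diffeomorphism supported in $(-4,4)^{n-1}$. Composing it with a radial compression that fixes $[-3,3]^{n-1}$, we get an extension $g$ which maps $[-4,4]^{n-1}$ into its interior. Let $\zeta$ be an increasing diffeomorphism of $\R$ with $\zeta(z)=Bz$ for $z\geq-2$ and $\zeta(-3B)>-3B$. The model map is
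\begin{equation*}
  F := (g\tm\zeta)\circ\Phi.
\end{equation*}
On $Z_a$, $a\leq4$, it is the affine map $(w,z)\mapsto(g_a(w),Bz)$. On $V$ we have
\begin{equation}\label{eq_fold}
  F(p) = \bigl(0.01(z+y_2),\ 0.01(z,-\xi,\bar y)+y^5,\ -B\,[y_1+\beta(\xi^2+z^2)]\bigr).
\end{equation}
Moreover, $F$ maps the \emph{absorbing box} $A:=[-4,4]^{n-1}\tm[-3B,-1]$ into its interior. All boxes introduced so far lie in $\Omega:=[-4,4]^{n-1}\tm[-3B,3]$.

\subsection{The Suspension}

Let $N$ be the quotient of $\R^n\tm\R$ by the relation $(p,s+1)\sim(F(p),s)$. Since $F$ preserves orientation, it is isotopic to the identity. Hence $N$ is diffeomorphic to the product of $\R^n$ and a circle, and we embed it as an open subset of $M$. We identify the section $\Sigma:=\{s=0\}$ with $\R^n$. Choose a smooth function $\lambda:[0,1]\rightarrow[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. The formulas
\begin{equation*}
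  X:=\frac{\partial}{\partial s},\qquad Y(p,s):=(1-\lambda(s))\,v+\lambda(s)\,(\rmd F)_p^{-1}v,\qquad v:=e_{y_1}-e_z,
\end{equation*}
for $0\leq s\leq1$, define smooth vector fields on $N$. We cut them off outside a neighborhood of $\Omega\tm[0,1]$ and extend them by zero to $M$. For $\kappa>0$, the model system $f^{\kappa}$ is given by
\begin{equation*}
  f^{\kappa}_u := X+\kappa\,\alpha(u-u^*)\,Y.
\end{equation*}

\begin{proposition}\label{prop_return}
For every sufficiently small $\ep>0$ there are $\kappa>0$ and an open neighborhood $\NC_0$ of $f^{\kappa}$ in $\XC^2$ such that each $f\in\NC_0$ has the following properties.
\begin{enumerate}
\item[(a)] The first return map $G$ of $f_{u^*}$ to $\Sigma$ is defined on $\Omega$, and $\|G-F\|_{\CC^2(\Omega)}\leq\ep$.
\item[(b)] For $p\in\Omega$ and $u\in\UC$, the trajectory from $p$ satisfies $|\dot s-1|\leq\ep$ up to its first return to $\Sigma$, at a time $t_*$. The return point is $G(p)+\pi$, where
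\begin{equation*}
  |\pi|\leq\ep,\qquad |\pi-\nu v'|\leq\ep\nu,\qquad \nu:=\kappa\int_0^{t_*}\alpha(u(t)-u^*)\,\rmd t,
\end{equation*}
and $v'$ is a convex combination of $v$ and $(\rmd F)_pv$.
\item[(c)] If $p\in Z_0\cup\ldots\cup Z_4\cup V$, then $z(\pi)\leq-|\pi|/2$ and $\nu/2\leq|\pi|\leq2B\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Near $\Omega\tm[0,1]$ in $\R^n\tm\R$, let $\Pi^f$ be the projection along the orbits of $f_{u^*}$ to $\{s=1\}$, followed by the identification with $\Sigma$. For the model system, $\Pi^f(p,s)=F(p)$, and $\Pi^f$ depends continuously on $f$ in the $\CC^2$-topology. This gives (a).

By the corner inequality,
\begin{equation*}
  f_u-f_{u^*}=\kappa\,\alpha(u-u^*)\,(Y+Y_u),\qquad \|Y_u\|_{\CC^0}\leq\kappa^{-1}\sum_{i=1}^m\|f_i-f^{\kappa}_i\|_{\CC^0}.
\end{equation*}
Along a trajectory, the time derivative of $\Pi^f$ is $\rmd\Pi^f(f_{u(t)}-f_{u^*})$. Therefore
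\begin{equation*}
  \pi=\int_0^{t_*}\kappa\,\alpha(u(t)-u^*)\,\rmd\Pi^f(Y+Y_{u(t)})\,\rmd t.
\end{equation*}
We first choose $\kappa$ and then $\NC_0$ small. Then the trajectory stays close to $\{p\}\tm[0,1]$, and $\rmd\Pi^f(Y+Y_{u(t)})$ stays in the $\ep$-neighborhood of the segment from $v$ to $(\rmd F)_pv$. This neighborhood is convex, which gives (b).

For $p$ as in (c), the formulas for $F$ show $|w(v')|\leq1$ and $-3B/2\leq z(v')\leq-1$. Hence (c) follows from (b).
\end{proof}

In the rest of the paper, $o(1)$ stands for a quantity bounded by a function of $\ep$ that depends only on $F$ and tends to zero with $\ep$. In particular, such bounds are uniform in $f\in\NC_0$ and in the length of the orbits considered. We fix $\ep$ so small that the finitely many requirements below are met. The letter $C$ denotes constants that may depend on $\ep$ and $f$, but not on the length of the orbits.

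\section{Periodic Orbits through the Fold}\label{sec_sinks}

In this section, the control is frozen at $u^*$. We fix a system $f\in\NC_0\cap\XC^{\infty}$ with return map $G$ and create attracting periodic orbits by small perturbations.

\subsection{Hyperbolic Estimates}

On $Z_0,\ldots,Z_4$ the map $F$ expands $(x,z)$ and contracts $y$. Let $\GC$ be the set of $\CC^2$-maps $\Gamma:[-2,2]^2\rightarrow[-2,2]^{n-2}$, $(x,z)\mapsto y$, whose first and second derivatives are bounded by $\sqrt{\ep}$.

We use two lifts of $G$. For the first, let $\LC$ be the set of $(n-2)\tm2$-matrices with entries in $[-2,2]$, and put $\delta_0:=\beta r_0/10$. A matrix $L\in\LC$ represents the plane $\Graph(\delta_0L)$ over the $(x,z)$-plane. The action of $G$ and $\rmd G$ on points and planes defines a map $\widehat{G}$ on $Z_a\tm\LC$, $a\leq4$. It is $o(1)$-close in the $\CC^1$-norm to
\begin{equation}\label{eq_lift}
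  (p,L)\mapsto\bigl(F(p),\ \Lambda_aL\diag(1/100,1/B)\bigr).
\end{equation}
For the second lift, call a covector $\ell$ \emph{normalized} if $\ell(e_z)=1$. Let $\check{G}$ map $(p,\ell)$ to $G(p)$ and the normalization of $\ell\circ(\rmd G)_p^{-1}$. Its domain $\check{Z}$ consists of all $p\in Z_0$ and all normalized $\ell$ with $|\ell-\rmd z|\leq1$.

\begin{lemma}\label{lem_hyp}
\begin{enumerate}
\item[(a)] For $\Gamma\in\GC$ and $a\leq4$, the part of $G(\Graph(\Gamma)\cap Z_a)$ over $[-2,2]^2$ is the graph of a map $G_a\Gamma\in\GC$.
\item[(b)] Consider two orbit segments of $\widehat{G}$, indexed by $t=0,\ldots,j$, which lie in the same box $Z_a\tm\LC$ at each time $t<j$. If their $(x,z)$-components at time $j$ have distance $\Delta$, then their distance at time $t$ is at most $\max\{6\cdot0.95^t,\,2^{t-j}\Delta\}$.
\item[(c)] The points of $\check{Z}$ whose forward $\check{G}$-orbit stays in $\check{Z}$ form the graph of a map $y\mapsto(x,z,\ell)$, $|y|\leq3$, which is $o(1)$-close in the $\CC^1$-norm to $(0,0,\rmd z)$. The projection of this graph to $\R^n$ is the local stable manifold $W^s$ of the fixed point of $G$ in $Z_0$, and each of its covectors vanishes on the tangent space of $W^s$.
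\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the usual graph transform. The map $F$ stretches the $(x,z)$-projection of $Z_a$ over $[-3,3]^2$, maps $\{|y|\leq2\}$ into $\{|y|\leq1.9\}$, and divides the first and second derivatives of graphs by at least $100$. Replacing $F$ by $G$ causes errors of order $\ep$.

(b) Let $\Delta_t^+$ be the distance in $(x,z)$ and $\Delta_t^-$ the distance in $(y,L)$. By \eqref{eq_lift}, $\Delta^+_t>\Delta^-_t$ implies $\Delta^+_{t+1}\geq2\Delta^+_t>\Delta^-_{t+1}$, and hence $\Delta_t^+\leq2^{t-j}\Delta$. If $\Delta_t^+\leq\Delta_t^-$, the same must then hold at all earlier times. At those times $\Delta^-$ shrinks by a factor $0.95$, so $\Delta_t^-\leq6\cdot0.95^t$.

(c) For $G=F$, the map $\check{G}$ is linear in $(p,\ell-\rmd z)$. It contracts $y$ and expands all other coordinates, because $B>100$. The assertions on the graph thus follow from the Hadamard--Perron theorem \cite[Sec.~6.2]{KHa}. Along an orbit in this graph, the value of $\ell$ on an iterated tangent vector is multiplied by $B+o(1)$ in each step. The iterates of a vector tangent to $W^s$ are bounded, so this value must be zero.
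\end{proof}

For $p\in W^s$, we write $\ell^s(p)$ for the covector given by (c).

\subsection{A Persistent Tangency}

The next lemma provides an unstable leaf whose image under the fold has its top on $W^s$.

\begin{lemma}\label{lem_blender}
There are a point $q_*=(x_*,y_*,z_*)\in V$, a plane $P_*$ and symbols $\omega_1,\omega_2,\ldots\in\{1,\ldots,4\}$ with the following properties.
\begin{enumerate}
\item[(i)] $G(q_*)\in W^s$, and $\ell_*:=\ell^s(G(q_*))$ vanishes on $(\rmd G)_{q_*}P_*$.
\item[(ii)] The point and the tangent plane of $\Graph(G_{\omega_1}\cdots G_{\omega_j}\Gamma)$ over $(x_*,z_*)$ converge to $q_*$ and $P_*$ as $j\rightarrow\infty$, uniformly in $\Gamma\in\GC$.
\item[(iii)] $P_*$ is $o(1)$-close to the $(x,z)$-plane, and $\dist(q_*,S\tm\{0\})=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We regroup the coordinates of $(p,L)$ as $\mathbf{a}=(x,z,y_1,y_2)$ and $\mathbf{b}=(\bar y,L)$, and put $\BC:=[-2,2]^{n-4}\tm\LC$. By a \emph{disc} we mean the graph of a $0.01$-Lipschitz map $\phi:\BC\rightarrow\R^4$, $\mathbf{b}\mapsto\mathbf{a}$, with $\phi(0)\in[-1,1]^2\tm[-1/2,1/2]^2$. The proof has three steps.

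\emph{Step 1.} The pairs $(p,L)\in V\tm\LC$ that satisfy (i) contain a disc $\TC_0$. Indeed, condition (i) consists of four equations. For $G=F$, by \eqref{eq_fold}, they read, up to constant factors,
\begin{equation*}
  2\beta\xi+\delta_0L_{11}=0,\quad 2\beta z+\delta_0L_{12}=0,\quad y_1+\beta(\xi^2+z^2)=0,\quad y_2+z=0.
\end{equation*}
Their Jacobian with respect to $\mathbf{a}$ is invertible. Their solution $\mathbf{a}=\phi(\mathbf{b})$ has Lipschitz constant at most $r_0$ and satisfies $|\xi|,|z|,|y_1|,|y_2|\leq r_0/10$. By Lemma \ref{lem_hyp}(c), the equations for $G$ are $o(1)$-close to these in the $\CC^1$-norm. The implicit function theorem gives a solution that is $o(1)$-close to $\phi$ in the $\CC^1$-norm, and its graph is a disc.

\emph{Step 2.} The $\widehat{G}$-preimage of any disc contains a disc in one of the boxes $Z_a\tm\LC$, $1\leq a\leq4$. To see this, write the map \eqref{eq_lift} as $(F_a^1(\mathbf{a}),F_a^2(\mathbf{b}))$. Here $(F_a^1)^{-1}$ has Lipschitz constant $1.25$, and $F^2_a$ maps $\BC$ into its interior with Lipschitz constant $0.01$. Given a disc $\Graph(\phi)$, choose $a$ such that the signs in $y^a$ agree with those of the $y_1$- and $y_2$-components of $\phi(0)$. By symmetry, let both be positive. Since $|\phi-\phi(0)|\leq0.02$, these two components of $\phi$ take values in $[-0.02,0.52]$. Hence the values of $(F_a^1)^{-1}\circ\phi$ satisfy
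\begin{equation}\label{eq_cover}
  |x-a/10|\leq0.011,\quad |z|\leq0.011,\quad |y_1|\leq0.47,\quad |y_2|\leq0.4.
\end{equation}
Write $\widehat{G}=(F^1_a+E^1,F^2_a+E^2)$, where $E^1,E^2$ have $\CC^1$-norm $o(1)$. The preimage of the disc is described by
\begin{equation*}
  \mathbf{a}=(F_a^1)^{-1}\bigl[\phi\bigl(F^2_a(\mathbf{b})+E^2(\mathbf{a},\mathbf{b})\bigr)-E^1(\mathbf{a},\mathbf{b})\bigr].
\end{equation*}
For each $\mathbf{b}\in\BC$, the right-hand side is a contraction of the $\mathbf{a}$-projection of $Z_a$ into itself. Its fixed point satisfies \eqref{eq_cover} up to $o(1)$ and depends on $\mathbf{b}$ with Lipschitz constant at most $1.25\cdot10^{-4}+o(1)$. So it defines a disc.

\emph{Step 3.} By induction, we obtain symbols $\omega_j$ and discs $\TC_j\subset Z_{\omega_j}\tm\LC$ with $\widehat{G}(\TC_j)\subset\TC_{j-1}$. The nested compact sets $\widehat{G}^j(\TC_j)$ have a common point $(q_*,L_*)$. Let $P_*$ be the plane represented by $L_*$. Then (i) holds, and (ii) follows from Lemma \ref{lem_hyp}(b) with $\Delta=0$. By (ii), $L_*=o(1)$. The description of $\TC_0$ in Step 1 now gives (iii).
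\end{proof}

\subsection{The Main Result}

Put $J:=\log(100B\det\Lambda)$ and $J':=(n-2)\log(1/\sigma)$. Then $\log\det\rmd F$ equals $J-J'$ on $Z_0$ and $J$ on $Z_1,\ldots,Z_4$. We define
\begin{equation*}
  I:=[\,0.35J'-J,\ 0.45J'-J\,],
\end{equation*}
which is a subinterval of $(0,\infty)$ by \eqref{eq_constants}.

\begin{proposition}\label{prop_closing}
Let $k$ be large, $k\leq j\leq2k$ and $T:=k+j$. Put
\begin{equation*}
 (a_0,\ldots,a_T):=(\underbrace{0,\ldots,0}_{k},\omega_j,\ldots,\omega_1,5).
\end{equation*}
There is a system $f'\in\NC_0\cap\XC^{\infty}$, tending to $f$ in $\XC^{\infty}$ as $k\rightarrow\infty$, whose return map $G'$ equals $G$ on $Z_0\cup\ldots\cup Z_4$. Moreover, for $0\leq t\leq T$ there are maps $\Gamma_t\in\GC$, points $q_t\in\Graph(\Gamma_t)\cap Z_{a_t}$ and normalized covectors $\ell_t=\rmd z+o(1)$ such that:
\begin{enumerate}
\item[(i)] $\Gamma_0$ is constant, $z(q_t)=o(1)$ and $\dist(w(q_T),S)=o(1)$.
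\item[(ii)] For $t<T$ we have $q_{t+1}=G(q_t)$, $\Gamma_{t+1}=G_{a_t}\Gamma_t$, and $\ell_{t+1}\circ(\rmd G)_{q_t}=B_t\ell_t$ with a number $B_t=B+o(1)$.
\item[(iii)] $G'(q_T)=q_0$, and $\ell_0\circ(\rmd G')_{q_T}$ vanishes on the tangent plane of $\Graph(\Gamma_T)$.
\item[(iv)] The periodic orbit of $f'_{u^*}$ through $q_0$ is attracting.
\item[(v)] If $-\chi_{k,j}$ is the time average of $\dv f'_{u^*}$ on this orbit, then for every $h\in I$ we have $\min_j|\chi_{k,j}-h|\rightarrow0$ as $k\rightarrow\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We proceed in five steps.

\emph{Step 1.} We define the orbit segment. Let $E_*$ be the tangent space of $W^s$ at $G(q_*)$, so that $\R^n=\R e_x\oplus\R e_z\oplus E_*$. By \eqref{eq_fold}, the $e_x$-component of $(\rmd G)_{q_*}$ on $P_*$ is $0.01\,\rmd z+o(1)$. Hence it vanishes on a vector $\mathbf{k}_*\in P_*$ with $(x,z)$-part $(1,\mu)$, where $\mu=o(1)$. The covector $\ell_*$ vanishes on $(\rmd G)_{q_*}\mathbf{k}_*$ and on $E_*$, but not on $e_z$. Thus
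\begin{equation}\label{eq_flag}
  (\rmd G)_{q_*}\mathbf{k}_*\in E_*,\qquad (\rmd G)_{q_*}P_*\subset\ker\ell_*.
\end{equation}
Let $\Gamma_0$ be the constant $y(G(q_*))$ and $\Gamma_{t+1}:=G_{a_t}\Gamma_t$. Let $q_T$ be the point of $\Graph(\Gamma_T)$ over $(x_*,z_*)$, let $q_t$ be its preimages, and let $P_t$ be the tangent plane of $\Graph(\Gamma_t)$ at $q_t$. Let $\ell_T:=\rmd z-\mu\,\rmd x$, and let $E_T$ be the $y$-space. Pulling them back along the segment, we obtain normalized covectors $\ell_t$ and subspaces $E_t\subset\ker\ell_t$.

Under pull-back by $F$, the covector $\rmd z$, the $y$-space and the height zero are attracting. Hence $\ell_t$, $E_t$ and $z(q_t)$ remain $o(1)$-close to them. With Lemma \ref{lem_blender}, this gives (i) and (ii). It also shows that the norm of $(\rmd G)_{q_t}$ on $E_t$ is at most $\sigma$ for $t<k$, and at most $1$ for $k\leq t<T$.

\emph{Step 2.} We let $k\rightarrow\infty$. By Lemma \ref{lem_blender}(ii), $q_T\rightarrow q_*$ and $P_T\rightarrow P_*$. The $\check{G}$-orbit of $(q_0,\ell_0)$ stays in $\check{Z}$ for $k$ steps, and $y(q_0)=y(G(q_*))$. So $(q_0,\ell_0)\rightarrow(G(q_*),\ell_*)$ by Lemma \ref{lem_hyp}(c). Any limit of the spaces $E_0$ is contracted by all forward iterates, so $E_0\rightarrow E_*$.

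\emph{Step 3.} We close the segment. Let $\mathbf{k}\in P_T$ have $(x,z)$-part $(1,\mu)$. Then $\mathbf{k}$ spans $P_T\cap\ker\ell_T$, and $\mathbf{k}\rightarrow\mathbf{k}_*$. By \eqref{eq_flag} and Step 2, there are linear maps $\Theta$ with
\begin{equation}\label{eq_theta}
  \Theta\mathbf{k}\in E_0,\qquad \Theta P_T\subset\ker\ell_0,\qquad \Theta\rightarrow(\rmd G)_{q_*}.
\end{equation}
Cutting off an affine map close to the identity, we get a diffeomorphism $\Psi$, supported in a fixed ball in $V$ around $q_*$ and tending to the identity in $\CC^{\infty}$, such that $G\circ\Psi$ has value $q_0$ and derivative $\Theta$ at $q_T$. In the flow box of $f_{u^*}$ of time length $1/2$ over this ball, add to $f_0$ the generator of the isotopy $\id+\lambda(2t)(\Psi-\id)$. The resulting system $f'$ tends to $f$ and has the return map $G'=G\circ\Psi$. This proves (iii).

\emph{Step 4.} We prove (iv). The linearized Poincar\'e map at $q_T$ is $\MC=(\rmd G^T)_{q_0}\Theta$. Let $\Pi$ be the projection onto $P_0$ along $E_0$, and put
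\begin{equation*}
  \MC_1:=(\rmd G^T)_{q_0}\Pi\Theta,\qquad \MC_2:=\MC-\MC_1.
\end{equation*}
Since $E_0\subset\ker\ell_0$, the projection $\Pi$ preserves $\ker\ell_0$. By \eqref{eq_theta}, $\MC_1$ maps $\R^n$ into $P_T$, the plane $P_T$ into $P_T\cap\ker\ell_T=\R\mathbf{k}$, and $\mathbf{k}$ to zero. Hence $\MC_1^3=0$. Moreover, $\|\MC_1\|\leq C(2B)^T$ and $\|\MC_2\|\leq C\sigma^k$. Since $T\leq3k$, we get
\begin{equation*}
  \|\MC^3\|\leq C(2B)^{2T}\sigma^k\leq C(2B)^{-k}<1
\end{equation*}
for large $k$.

\emph{Step 5.} We prove (v). By Liouville's formula, $\chi_{k,j}=-\tau_0^{-1}\log|\det\MC|$, where $\tau_0$ is the period. Each return time is $1+o(1)$, so for large $k$
\begin{equation*}
  \chi_{k,j}=\frac{k}{k+j}J'-J+o(1).
\end{equation*}
Thus $\chi_{k,k}>\max I$ and $\chi_{k,2k}<\min I$. Up to bounded terms, $\tau_0$ and $\log|\det\MC|$ are sums of fixed Lipschitz functions over $q_0,\ldots,q_{T-1}$. The segments for $(k,j)$ and $(k,j+1)$ share their first $k$ symbols and the $j$ symbols preceding the fold. By Lemma \ref{lem_hyp}(b), the corresponding sums differ by at most $C$. Hence $|\chi_{k,j+1}-\chi_{k,j}|\leq C/k$, and (v) follows.
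\end{proof}

\section{Infinitely Many Control Sets}\label{sec_main}

In this section, we admit arbitrary controls again. We show that the orbits just constructed determine their own chain control sets, although the control amplitude does not shrink as their period grows.

\subsection{An Isolation Lemma}

Consider the system $f'$ and the objects of Proposition \ref{prop_closing}. An \emph{$\eta$-step} from $p\in\Omega$ leads to a point $p'$ with $|p'-G'(p)-\pi|\leq\eta$, where $G'(p)+\pi$ is the return point of some trajectory of $f'$ from $p$. Since $f'\in\NC_0$, Proposition \ref{prop_return} applies to $\pi$ and to the associated number $\nu$. For $0\leq t\leq T$ we define
\begin{eqnarray*}
  H_t(p) &:=& \ell_t(p-q_t)+c\,|w(p)-w(q_t)|^2,\\
  \PC_t &:=& \left\{p\ :\ z(p)>-1,\ H_t(p)\leq\delta_t\right\},\qquad \delta_t:=5B\sigma^k(3B)^t.
\end{eqnarray*}
Thus $\PC_t$ is the region under a paraboloid whose tip lies just above $q_t$. By \eqref{eq_constants}, $\delta_t\leq2^{-T}\leq\ep$ for large $k$. We put $\PC_{T+1}:=\PC_0$.

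\begin{ilemma}\label{lem_isolation}
Let $k$ be large and $0<\eta\leq\sigma^k/40$. Then $\PC_t\subset Z_{a_t}$, and the following holds.
\begin{enumerate}
\item[(a)] Every $\eta$-step from $A$ leads into $A$. A sequence of $\eta$-steps $p_0,p_1,\ldots,p_{T+1}$ with $p_0\in\PC_0$ satisfies $p_t\in\PC_t\cup A$ for all $t$.
\item[(b)] If such a sequence avoids $A$, and $\nu_t$ belongs to its step from $p_t$, then $\sum_{t<T}(|p_t-q_t|+\nu_t)\leq C$, with $C$ independent of $k$ and $j$.
\end{enumerate}
\end{ilemma}

\begin{proof}
The proof has five steps.

\emph{Step 1.} Let $p\in\PC_t$ and $b:=|w(p)-w(q_t)|$. Since $\ell_t=\rmd z+o(1)$ is normalized and $z(q_t)=o(1)$, we have $z(p)+cb^2\leq o(1)(1+b)$. With $z(p)>-1$ and $c=4/r_1^2$, this gives
\begin{equation}\label{eq_shape}
  b\leq r_1,\qquad -1<z(p)\leq o(1).
\end{equation}
Now $|y(q_t)|\leq2$ and $|x(q_t)-a_t/10|\leq0.02+o(1)$, so $\PC_t\subset Z_{a_t}$. Moreover, $F(p)\in[-3,3]^{n-1}\tm[-B,\infty)$. Hence an $\eta$-step from $p$ leads either into $A$ or to a point of height greater than $-1$. The first assertion of (a) holds because $F(A)\subset\inner A$. It remains to bound the functions $H_t$.

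\emph{Step 2.} We claim that an $\eta$-step from $p\in\PC_t$ to $p'$, $t<T$, satisfies
\begin{equation}\label{eq_lyap}
  H_{t+1}(p')\leq B'H_t(p)-b^2-\tfrac14|\pi|+3\eta\qquad\mbox{for some } B'\in[B/2,2B].
\end{equation}
Put $l:=\ell_t(p-q_t)$. Then $|l|\leq2$ and $|p-q_t|\leq|l|+2b$. On the convex set $Z_{a_t}$, the second derivative of $G$ is $o(1)$. By Proposition \ref{prop_return}(c), $\ell_{t+1}(\pi)\leq-|\pi|/3$. Hence Proposition \ref{prop_closing}(ii) and Taylor's formula give
\begin{eqnarray*}
  \ell_{t+1}(p'-q_{t+1}) &\leq& B_tl+o(1)(l^2+b^2)-\tfrac13|\pi|+2\eta,\\
  |w(p')-w(q_{t+1})| &\leq& 101b+o(1)|l|+|\pi|+\eta.
\end{eqnarray*}
Add $c$ times the square of the second line to the first. Using $l^2\leq2|l|$ and $|\pi|\leq\ep$, we find
\begin{equation*}
  H_{t+1}(p')\leq B'l+(4\cdot101^2c+1)\,b^2-\tfrac14|\pi|+3\eta,\qquad B'=B+o(1).
\end{equation*}
Since $B\geq10^6$, the coefficient of $b^2$ is at most $B'c-1$. This proves \eqref{eq_lyap}. In particular, $H_{t+1}(p')\leq2B\delta_t+3\eta\leq\delta_{t+1}$, which is (a) for $t\leq T$.

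From now on, we assume $p_t\in\PC_t$ for $0\leq t\leq T$, and write $\pi_t$ for the increment in the step from $p_t$.

\emph{Step 3.} We show that the control displaces the state to one side of the graphs $\Gamma_t$. Define $Q_t(x,y,z):=y-\Gamma_t(x,z)$, the offsets $\mathbf{e}_t:=Q_t(p_t)$, and the convex cone $\KC:=\{y:y_1=|y|\}$. We claim that
\begin{equation}\label{eq_offset}
  \dist(\mathbf{e}_T,\KC)\leq2\sigma^k.
\end{equation}
Let $\bar p_t$ be the point of $\Graph(\Gamma_t)$ with the same $(x,z)$ as $p_t$. On the segment from $\bar p_t$ to $p_t$, $t<T$, the $(x,z)$-components of $G$ are $o(1)$-close to those of $p_{t+1}$, and hence lie in $[-2,2]^2$. So $Q_{t+1}\circ G$ is defined on this segment and vanishes at $\bar p_t$. By the mean value theorem,
\begin{equation*}
  |\mathbf{e}_{t+1}-\Lambda_t'\mathbf{e}_t-\tilde\pi_t|\leq2\eta,\qquad \Lambda_t'=\Lambda_{a_t}+o(1),\qquad \tilde\pi_t=y(\pi_t)+o(1)|\pi_t|.
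\end{equation*}
The matrices $\Lambda'_t$ map $\KC$ into itself, because the first entry of $\Lambda$ strictly dominates the others. Their norms are at most $\sigma$ for $t<k$, and at most $0.95$ for all $t<T$. By Proposition \ref{prop_return}(b,c), $\tilde\pi_t=\nu_t(\vartheta_te_{y_1}+o(1))$ with $\vartheta_t\geq0.9\sigma$, so $\tilde\pi_t\in\KC$. Since $|\mathbf{e}_0|\leq1$, iteration gives $\dist(\mathbf{e}_T,\KC)\leq\sigma^k+40\eta$, and \eqref{eq_offset} follows.

\emph{Step 4.} We treat the passage through the fold. By \eqref{eq_shape}, $\dist(w(p_T),S)\leq2r_1$. If $z(p_T)\leq-r_0$, then Lemma \ref{lem_fold}(ii) gives $z(F(p_T))\leq-Bc_1\leq-2$, so $p_{T+1}\in A$.

Otherwise $p_T\in V$. Let $\Delta$ be the distance between the $(x,z)$-components of $p_T$ and $q_T$. The part of $\Graph(\Gamma_T)$ over the segment between these components lies in $V$. There, consider $\ell_0(G'(\cdot)-q_0)$ as a function of $(x,z)$. By Proposition \ref{prop_closing}(iii), it vanishes at $q_T$ together with its gradient. By \eqref{eq_fold}, its Hessian is $-2B\beta\id+o(1)$. Hence
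\begin{equation*}
  \ell_0(G'(\bar p_T)-q_0)\leq-\tfrac12B\beta\Delta^2.
\end{equation*}
On $V$, the $y$-derivative of $\ell_0\circ G'$ is $-B\,\rmd y_1+o(1)$. By \eqref{eq_offset}, $y_1(\mathbf{e}_T)\geq|\mathbf{e}_T|-4\sigma^k$. Hence
\begin{equation*}
  \ell_0(G'(p_T)-G'(\bar p_T))\leq-\tfrac12B|\mathbf{e}_T|+4B\sigma^k.
\end{equation*}
Finally, \eqref{eq_fold} shows $|w(p_{T+1})-w(q_0)|\leq\Delta+|\mathbf{e}_T|+|\pi_T|+\eta$. Altogether,
\begin{eqnarray*}
  H_0(p_{T+1}) &\leq& -\tfrac12B\beta\Delta^2-\tfrac12B|\mathbf{e}_T|-\tfrac13|\pi_T|+4B\sigma^k+2\eta\\
  && +\ 4c\left(\Delta^2+|\mathbf{e}_T|^2+|\pi_T|^2+\eta^2\right).
\end{eqnarray*}
We have $B\geq B\beta\geq8c$, $|\mathbf{e}_T|\leq1$ and $|\pi_T|\leq\ep$. So the right-hand side is at most $4B\sigma^k+3\eta\leq5B\sigma^k$, and $p_{T+1}\in\PC_0\cup A$. This completes (a).

\emph{Step 5.} We prove (b). Put $m_t:=\max\{0,-H_t(p_t)\}\leq2$ and $b_t:=|w(p_t)-w(q_t)|$. Since $H_t(p_t)\leq2^{-T}$, inequality \eqref{eq_lyap} yields
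\begin{equation*}
  2m_t+b_t^2+\tfrac14|\pi_t|\leq m_{t+1}+3B\,2^{-T},\qquad t<T.
\end{equation*}
Backward induction gives $m_t\leq C2^{t-T}$. Consequently, $b_t^2$, $|\pi_t|$ and $|\ell_t(p_t-q_t)|$ are at most $C2^{t-T}$ as well. Hence $|p_t-q_t|+\nu_t\leq C2^{(t-T)/2}$, and (b) follows.
\end{proof}

\subsection{The Main Result}

We first translate the isolation lemma into a robust statement about chain control sets.

\begin{definition}
Let $h\in I$, $\delta>0$ and $T\in\N$. An \emph{$(h,\delta,T)$-orbit} of a system $f$ is a regular attracting periodic orbit whose mean divergence is within $\delta$ of $-h$, and whose chain control set $E$ has the following properties.
\begin{enumerate}
\item[(E1)] Every periodic trajectory in $E$ crosses $\Sigma$, and exactly every $(T+1)$-st crossing lies in $Z_5$.
\item[(E2)] There is a constant $C'$ such that every trajectory of duration $\tau$ with both end points in $E$ satisfies
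\begin{equation*}
  \int_0^{\tau}\dv f_{u(t)}(\varphi_{t,u}(p))\,\rmd t\leq-(h-\delta)\tau+C'.
\end{equation*}
\end{enumerate}
\end{definition}

By (E1), orbits with different values of $T$ lie in different chain control sets.

\begin{proposition}\label{prop_dense}
Let $2\leq r\leq\infty$, $h\in I$, $\delta>0$ and $T_0\in\N$. The systems having an $(h,\delta,T)$-orbit with some $T>T_0$ contain an open and dense subset of $\NC_0\cap\XC^r$.
\end{proposition}

\begin{proof}
It suffices to find open sets of such systems arbitrarily close to a given $f\in\NC_0\cap\XC^{\infty}$. Take $k$ large and choose $j$ by Proposition \ref{prop_closing}(v), so that $\chi:=\chi_{k,j}$ is within $\delta/2$ of $h$. Let $f'$ be the corresponding system, $\gamma$ its periodic orbit, $\tau_0$ the period, and $\eta:=\sigma^k/40$. There are three steps.

\emph{Step 1.} We make $\gamma$ regular. Pick $d$ distinct points of $\gamma$. After an arbitrarily small change of $f_1'$ near them, its values at these points, transported to $q_0$, form a basis of $T_{q_0}M$. Pick $\bar u\in\inner U$ close to $u^*$, and adjust the drift so that the new system $f''$ satisfies $f''_{\bar u}=f'_{u^*}$. Then $f''$ is as close to $f'$ as we wish, and $\gamma$ is a regular attracting orbit of $f''$. Note that $q_0\in\inner\PC_0$. So every $\tilde f\in\XC^r$ close to $f''$ has a regular attracting orbit through a point $\tilde q\in\PC_0$, with mean divergence within $\delta$ of $-h$. Let $E$ be its chain control set.

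\emph{Step 2.} We verify (E1). Consider an $(\eta',2)$-chain of $\tilde f$ starting at $\tilde q$. Cut it at the first times at which the lifted coordinate $s$ reaches $1,2,\ldots$, and let $p_1,p_2,\ldots$ be the corresponding points of $\Sigma$. If a level is passed by a jump, we project to $\Sigma$ along $X$. As long as $p_t\in\Omega$, the next piece has duration less than $2$ and contains at most one jump. Compare it with the trajectory of $f'$ from $p_t$ under the same control. If $\eta'$ is small and $\tilde f$ is close to $f'$, then by Gronwall's inequality their return points, durations and divergence integrals differ by at most $\eta$. In particular, the $p_t$ form a sequence of $\eta$-steps. By the isolation lemma, this sequence never leaves $\Omega$.

Now let the chain be closed, and repeat it periodically. Since $A$ cannot be left and the chain returns to $\tilde q$, no $p_t$ lies in $A$. Hence the $p_t$ run cyclically through $\PC_0,\ldots,\PC_T$, and $\PC_T$ is the only one of these sets that meets $Z_5$. Every trajectory of duration at least $2$ with end points in $E$ is part of such a closed chain. This proves (E1).

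\emph{Step 3.} We verify (E2). Consider one round of $T+1$ steps of a closed chain. Along its step from $p_t$, $t<T$, the corner inequality gives $\int|u-u^*|\leq\nu_t/\kappa$. So the duration and the divergence integral of this step differ from those of the step of $\gamma$ from $q_t$ by at most $C(|p_t-q_t|+\nu_t+\eta)$. By Lemma \ref{lem_isolation}(b), the duration of the round is within $C$ of $\tau_0$, and its divergence integral is within $C$ of $-\chi\tau_0$, where $C$ does not depend on $k$. Thus the integral of $\dv\tilde f_{u(t)}+\chi$ over a round is at most $C$, while a round lasts at least $T/2$. Over any part of the chain of duration $\tau$, the divergence integral is therefore at most
\begin{equation*}
  -\chi\tau+2C\tau/T+C',
\end{equation*}
where $C'$ accounts for two incomplete rounds. For large $k$ we have $2C/T\leq\delta/2$ and $T>T_0$, which completes the proof.
\end{proof}

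We can now prove the main theorem.

\begin{theorem}\label{thm_main}
Let $M$ be a compact manifold of dimension $d\geq6$, let $m\geq1$, and let $U\subset\R^m$ be a compact convex neighborhood of $0$ with a corner. Then there are a nonempty open set $\NC\subset\XC^2$ and a nondegenerate compact interval $I\subset(0,\infty)$ with the following property. For every $2\leq r\leq\infty$, a generic system in $\NC\cap\XC^r$ has control sets $D_1,D_2,\ldots$ such that:
\begin{enumerate}
\item[(i)] The $D_i$ have nonempty interior and lie in pairwise distinct chain control sets.
\item[(ii)] For any compact sets $K_i\subset D_i$ of positive volume, the set of accumulation points of the sequence $h_{\inv}(K_i,D_i)$ equals $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reverse time and put $\NC:=\{-f:f\in\NC_0\}$. Let $(h_i)$ be a dense sequence in $I$. By Proposition \ref{prop_dense}, a generic $f\in\NC_0\cap\XC^r$ has, for all $i$ and $T_0$, an $(h_i,1/i,T)$-orbit with $T>T_0$. Choose such orbits $\gamma_i$ with strictly increasing values of $T$. Their chain control sets $E_i$ are pairwise distinct.

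The $E_i$ are also chain control sets of $-f$, and the reversed orbits $\gamma_i$ are regular for $-f$. By Lemma \ref{lem_regular}, $\gamma_i$ meets the interior of a control set $D_i\subset E_i$ of $-f$. This proves (i).

For $-f$, all Lyapunov exponents of $\gamma_i$ are nonnegative. Their sum is the mean divergence, which is at most $h_i+1/i$. Theorem \ref{thm_kawan} gives
\begin{equation*}
  h_{\inv}(K_i,D_i)\leq h_i+1/i.
\end{equation*}
For the converse, let $\varphi$ be the transition map of $-f$, and suppose that a control $u$ keeps $p$ in $D_i$ during $[0,\tau]$. Applying (E2) to the reversed trajectory and using Liouville's formula, we get
\begin{equation*}
  |\det(\rmd\varphi_{\tau,u})_p|\geq\rme^{(h_i-1/i)\tau-C'}.
\end{equation*}
Since $\varphi_{\tau,u}$ is a diffeomorphism of $M$, the set of all $p$ satisfying this inequality has volume at most $\vol(M)\rme^{-(h_i-1/i)\tau+C'}$. Consequently,
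\begin{equation*}
  r_{\inv}(\tau,K_i,D_i)\geq\frac{\vol(K_i)}{\vol(M)}\,\rme^{(h_i-1/i)\tau-C'}.
\end{equation*}
Hence $|h_{\inv}(K_i,D_i)-h_i|\leq1/i$, which proves (ii).
\end{proof}

Two customary ways to exclude degenerate behavior of control sets are to impose the Lie algebra rank condition, and to scale the control range to $\rho U$ and discard countably many values of $\rho$ (cf.~\cite{CKl}). Neither restores finiteness.

\begin{corollary}
Under the assumptions of Theorem \ref{thm_main}, there are a nonempty open set $\NC'\subset\XC^{\infty}$ and an open interval $I'\ni1$ such that a generic $f\in\NC'$ has the following properties. It satisfies the Lie algebra rank condition on all of $M$. For generic $\rho\in I'$, the system with control range $\rho U$ has infinitely many chain control sets that contain a control set with nonempty interior.
\end{corollary}

\begin{proof}
The rank condition is generic by Lobry \cite{Lob}. Replacing $U$ by $\rho U$ amounts to replacing $f$ by $f^{(\rho)}:=(f_0,\rho f_1,\ldots,\rho f_m)$. Choose $\NC'$ and $I'\subset(0,\infty)$ such that $f^{(\rho)}\in\NC$ on $\NC'\tm I'$. The map $(f,\rho)\mapsto f^{(\rho)}$ is continuous and open, so the conclusion of Theorem \ref{thm_main} holds for generic $(f,\rho)$. The Kuratowski--Ulam theorem gives the assertion.
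\end{proof}

\begin{remark}
Our proof uses the corner in an essential way. One control value has to be extremal, robustly, for two different covectors: the one in Step 2 of the isolation lemma and the one in Step 3. We do not know whether finiteness is generic for control ranges with smooth boundary and $m\geq2$, or in dimensions three to five. Moreover, Theorem \ref{thm_main} concerns Baire category. It does not exclude finiteness for Lebesgue almost every parameter in generic families.
\end{remark}

\end{document}
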